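# When Sensitivity Commutes with Composition in Monotone Co-Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bonomi et al. model the sensitivity of a co-design problem by composing the tangent cones of its blocks. They justify this one operation at a time, and ask for conditions on individual blocks that justify it for a whole system. We give such conditions for closed design problems on Euclidean boxes. Under a constraint qualification, sensitivity commutes with any nesting of series, parallel, union, intersection, and feedback composition, boundary points included, provided two things hold. Each active block must have a one-sided exactness property. Each connected group of wiring cycles must consist either of trade-exact blocks (a weakening of convexity) or of smooth, strictly monotone blocks joined by two-ended wires. We give blockwise tests for the hypotheses and prove converses. The one-sided property is needed against convex partner blocks, as is trade-exactness for blocks with polyhedral tangent cones. We also determine exactly which diagrams labeled by block type always commute under the qualification.

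**Index Terms**—Co-design, sensitivity analysis, tangent cones, chain rules, variational analysis.

## I. Introduction

Sensitivity information is most useful in the design of a large system when it can be computed from the components. Monotone co-design [2], [3] describes each component as a design problem (DP), the set of its feasible functionality–resource pairs. Bonomi et al. [1] attach to each feasible point a tangential DP (TDP), and compose TDPs along the original diagram.

Their main theorem [1, Sec. V] says when a single composition commutes with this linearization. It concerns interior points and semidifferentiable queries, and its equalities for series and feedback require convexity. The hypotheses are not preserved by composition, so the theorem cannot be iterated. Finding blockwise conditions for system-level commutation is left open in [1, Sec. I-B].

General chain rules do not supply such conditions, because their hypotheses concern the assembled system. Li, Meng, and Penot [5] use compactness of internal variations. Benko [6] and Benko and Mehlitz [7] use forms of inner calmness of the internal variables. The nonconvex results in [1, App. C] are of this kind.

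The same holds for optimal value functions. Gauvin and Tolle [8] and Gauvin and Dubeau [9] bound their directional derivatives. Exact formulas are known under convexity [10], uniqueness of multipliers [9], [12], or constant rank [11]. Graph structure is used in [13] to prove decay of sensitivity, under linear independence and second-order conditions.

Which properties of the blocks and their wiring, then, make the composed model correct? The difficulty is that an external change of size $h$ may require internal changes much larger than $h$. By monotonicity, each such change tightens some blocks and relaxes others, and so orients part of the diagram. We show that large changes can be replaced by first-order ones along this orientation, and that only its cycles require further hypotheses.

### A. Problem setup

Let $\mathcal G$ be built from closed DPs on bounded Euclidean boxes by the five co-design operations, and let $\tilde x$ be feasible. We compare the TDP $T_{\mathcal G}(\tilde x)$ of the assembled system with the composition $C_{\mathcal G}(\tilde x)$ of the local TDPs. *Commutation* means $T_{\mathcal G}(\tilde x)=C_{\mathcal G}(\tilde x)$.

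### B. Main results

We make three contributions.

**C1.** Theorem IV.3 proves commutation for arbitrary nestings and operating points, under a qualification (Assumption IV.1) and a condition on the blocks and wiring cycles (Assumption IV.2). The qualification alone makes the composed model independent of the order of composition.

**C2.** Propositions V.1 and V.2 give blockwise tests. The test for the qualification requires a suitable ordering of the blocks, which can exist in the presence of feedback. Together with Theorem IV.3, these results imply all five items of the theorem of [1].

**C3.** Theorem VI.1 shows that our two exactness properties are necessary against convex partners, the stronger one for blocks with polyhedral TDPs. Theorem VI.2 classifies the labeled diagrams that always commute under the qualification. On all others, the local TDPs need not even determine the system TDP.

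## II. Preliminaries

### A. Notation and conventions

Norms and distances refer to the maximum norm. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise. The tangent cone $T_S(y)$ consists of the limits of vectors $w_k$ with $y+h_kw_k\in S$ and $h_k\downarrow0$.

### B. Background on monotone co-design

*What is a block?* A DP $\mathbf d$ is a closed subset of a bounded box of functionalities, parameters, and resources. A *port* is one scalar functionality or resource; these are the two *kinds* of port. Raising a resource or lowering a functionality *relaxes* the port, and the opposite change *tightens* it. A DP is stable under relaxations within its box.

Let $K$ be the cone of relaxations and put $\hat{\mathbf d}=\mathbf d+K$, a closed set. As shown in [1, Sec. III], the TDP at $y\in\mathbf d$ is
$$\mathbf d^T_y:=T_{\mathbf d}(y)+K=T_{\hat{\mathbf d}}(y).$$
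The *query* with a set $O$ of output ports is the set-valued map with graph $\hat{\mathbf d}$ that takes the coordinates outside $O$ as inputs.

*How are blocks assembled?* Series composition identifies the resources of one DP with the functionalities of another and eliminates this interface variable. Feedback does the same with some resources and functionalities of a single DP. Parallel composition is the product. Intersection and union are the set operations on a common box. An *expression* $\mathcal G$ is a finite nesting of these operations, with resulting DP $\mathbf d_{\mathcal G}$. Every co-design diagram is an expression, up to reordering of coordinates.

A *configuration* selects one branch of each union. Its *wires* are the scalar interface variables, collected in a vector $q$. Write $x=(f,\theta,r)$ for the external coordinates and $z=(x,q)$. Block $v$ reads a list $A_vz$ of coordinates of $z$, so $\|A_vz\|\le\|z\|$. Each wire is read by at least one port of each kind. Without intersections, it is read by exactly two ports.

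A *realization* of $\tilde x\in\mathbf d_{\mathcal G}$ is a configuration together with a point $\tilde z=(\tilde x,\tilde q)$ such that $A_v\tilde z\in\mathbf d_v$ for all its blocks. Block $v$ is *active* there if $A_v\tilde z\notin\operatorname{int}\hat{\mathbf d}_v$.

**Lemma II.1 (Removing the boxes).** *A point $x$ belongs to $\hat{\mathbf d}_{\mathcal G}$ if and only if, for some configuration and some $q$, $A_v(x,q)\in\hat{\mathbf d}_v$ for all $v$. Every such $q$ lies in the interface box. If $x\in\mathbf d_{\mathcal G}$, then $(x,q)$ is a realization.*

*What is the composed model?* Following [1, Sec. IV], $C_{\mathcal G}(\tilde x)$ is defined recursively. At a block it is the TDP. Parallel, intersection, and union act on the models of their arguments, with infeasible branches omitted. For series and feedback, one composes the models at each compatible interface value, takes the union over these values, and takes the closure. Because of these closures, the result can depend on the order of composition [1, Sec. IV].

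Call $\delta x$ *$\varepsilon$-supported* if there are a realization $\tilde z$ of $\tilde x$ and a vector $\delta q$ with
$$\operatorname{dist}\bigl(A_v(\delta x,\delta q),\,T_{\hat{\mathbf d}_v}(A_v\tilde z)\bigr)\le\varepsilon\quad\text{for all }v.$$
Let $C^-_{\mathcal G}(\tilde x)$ be the closure of the set of $0$-supported vectors. Let $C^+_{\mathcal G}(\tilde x)$ be the set of vectors that are $\varepsilon$-supported for every $\varepsilon>0$. Neither depends on the order of composition.

**Lemma II.2 (Bounds on the composed model).** $C^-_{\mathcal G}(\tilde x)\subseteq C_{\mathcal G}(\tilde x)\subseteq C^+_{\mathcal G}(\tilde x)$.

Both lemmas are proved in the Appendix.

### C. Background on variational analysis

We follow Rockafellar and Wets [4]. A tangent $w\in T_S(y)$ is *derivable* if $\operatorname{dist}(y+hw,S)=o(h)$ as $h\downarrow0$. The derivable tangents form a closed set. The set $S$ is *derivable* at $y$ if all its tangents are. Convex sets are derivable.

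A vector $u$ is *hypertangent* to $S$ at $y$ [14] if, for some $\eta>0$,
$$y'+tu'\in S\quad\text{whenever }y'\in S,\ \|y'-y\|\le\eta,\ \|u'-u\|\le\eta,\ 0<t\le\eta.\tag{1}$$
Hypertangents form an open cone. For $S=\hat{\mathbf d}$ this cone is stable under adding elements of $K$. At an interior point every vector is hypertangent.

Suppose that $S=\{g_i\le0\text{ for all }i\}$ near $y$, for finitely many $C^1$ functions vanishing at $y$. If $\nabla g_i(y)\cdot u<0$ for all $i$, we call $u$ a *strict direction*; this is the Mangasarian–Fromovitz condition. Then $u$ is hypertangent, $S$ is derivable at $y$, and
$$T_S(y)=\{w\mid\nabla g_i(y)\cdot w\le0\text{ for all }i\}.\tag{2}$$

Hoffman's bound [15] states that the distance from $w$ to a polyhedral cone $\{w'\mid a_i\cdot w'\le0\text{ for all }i\}$ is at most a constant times $\max_i(a_i\cdot w)_+$.

A closed-graph map $F$ has the *Aubin property* at $(a,b)$ if there is $L$ such that $\operatorname{dist}(b',F(a''))\le L\|a''-a'\|$ for all $a',a''$ near $a$ and all $b'\in F(a')$ near $b$. If $F$ is *semidifferentiable* there, then for every tangent $(\delta a,\delta b)$ to its graph and all $h_k\downarrow0$ and $\delta a_k\to\delta a$, there are $\delta b_k\to\delta b$ with $b+h_k\delta b_k\in F(a+h_k\delta a_k)$ for large $k$.

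## III. Exact blocks and circuits

Bounded feasible difference quotients always approach the TDP. The next definition asks for the same when some coordinates are unbounded.

**Definition III.1 (Types of block).** Let $y\in\mathbf d$ and let $W$ be a set of ports. A sequence $(h_k,w_k)$ is *admissible* if $h_k\downarrow0$, $h_kw_k\to0$, $y+h_kw_k\in\hat{\mathbf d}$, and the coordinates of $w_k$ outside $W$ are bounded. At $y$ and for $W$, the block is:

1. *trade-exact* if $\operatorname{dist}(w_k,\mathbf d^T_y)\to0$ for every admissible sequence;
2. *relaxation-exact* if this holds for every admissible sequence whose resource coordinates are bounded below and whose functionality coordinates are bounded above;
3. *smooth* if $\hat{\mathbf d}=\{g\le0\}$ near $y$, where $g$ is $C^1$, $g(y)=0$, $\nabla g(y)\ne0$, and the partial derivative at $y$ in every port of $W$ is nonzero.

In an expression, $W$ is the set of wired ports unless stated otherwise.

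**Example III.2.** The block $r\ge f-q_+^2$, with resources $q$ and $r$, is not relaxation-exact at $0$ for $W=\{q\}$. Indeed, $(\delta f,\delta q,\delta r)=(1,h_k^{-1/2},0)$ is admissible, while the TDP is $\delta r\ge\delta f$. The resource $q$ has a benefit that is invisible to first order.

**Definition III.3 (Circuits and clusters).** A *circuit* of a configuration is a cyclic sequence $v_1,e_1,\dots,v_m,e_m$, $m\ge1$, of distinct blocks and distinct wires, in which $v_i$ and $v_{i+1}$ read $e_i$ through ports of opposite kinds. A *cluster* at a realization is a connected component of the union of the circuits whose blocks are all active.

A circuit need not be a feedback loop. For instance, two blocks in series through two wires form a circuit. Without intersections, circuits are the undirected cycles of the diagram.

## IV. Commutation at the system level

Fix an expression $\mathcal G$ and $\tilde x\in\mathbf d_{\mathcal G}$. Neither $\tilde x$ nor its realizations need be interior to their boxes.

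**Assumption IV.1 (Qualification).** At every realization $\tilde z$ of $\tilde x$, each $\hat{\mathbf d}_v$ is derivable at $A_v\tilde z$, and there is a vector $u$ such that $A_vu$ is hypertangent to $\hat{\mathbf d}_v$ at $A_v\tilde z$ for all $v$.

**Assumption IV.2 (Cluster condition).** At every realization of $\tilde x$, each active block is relaxation-exact, and each cluster satisfies at least one of the following:

- (a) all its blocks are trade-exact;
- (b) all its blocks are smooth, and each of its wires is read by exactly two ports of active blocks.

**Theorem IV.3 (System-level commutation).**

- *(i) Under Assumption IV.1, $C^-_{\mathcal G}(\tilde x)=C_{\mathcal G}(\tilde x)=C^+_{\mathcal G}(\tilde x)$, and every element of this set is a derivable tangent to $\hat{\mathbf d}_{\mathcal G}$ at $\tilde x$.*
- *(ii) Under Assumption IV.2,*
$$T_{\mathcal G}(\tilde x)\subseteq C^+_{\mathcal G}(\tilde x).\tag{3}$$
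- *(iii) Under both assumptions, $T_{\mathcal G}(\tilde x)=C_{\mathcal G}(\tilde x)$ in every order of composition, and $\hat{\mathbf d}_{\mathcal G}$ is derivable at $\tilde x$.*

Item (iii) follows from the other two, which we prove in turn. Item (i) is the classical transversality argument with hypertangents [14], made uniform over realizations. Item (ii) is the main step.

*Composed directions are tangent, item (i):* Let $\delta x\in C^+_{\mathcal G}(\tilde x)$ and $\varepsilon_k\downarrow0$. Choose realizations $z_k$ of $\tilde x$, vectors $w_k=(\delta x,\delta q_k)$, and $t_{v,k}\in T_{\hat{\mathbf d}_v}(A_vz_k)$ with $\|A_vw_k-t_{v,k}\|\le\varepsilon_k$. Along a subsequence, the configuration is constant and $z_k$ converges to a realization $\tilde z$. Take $u=(u_x,u_q)$ from Assumption IV.1 at $\tilde z$, with a common $\eta$ in (1), and set $\tau_k=2\varepsilon_k/\eta$.

Fix $k$ with $\|z_k-\tilde z\|<\eta$. Derivability at $z_k$ gives points $y_v(h)=A_vz_k+ht_{v,k}+o(h)$ in $\hat{\mathbf d}_v$. Then
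$$A_v\bigl(z_k+h(w_k+\tau_ku)\bigr)=y_v(h)+h\tau_k\bigl(A_vu+\zeta_v(h)\bigr),\qquad\|\zeta_v(h)\|\le\eta/2+o(1).$$
By (1), these points lie in $\hat{\mathbf d}_v$ for all small $h>0$. Hence $\delta x+\tau_ku_x$ is $0$-supported, and by Lemma II.1 it is a derivable tangent. Letting $k\to\infty$ shows that $\delta x$ is a derivable tangent and lies in $C^-_{\mathcal G}(\tilde x)$. Lemma II.2 gives the equalities. ∎

*Tangent directions are composed, item (ii):* Fix $\delta x\in T_{\mathcal G}(\tilde x)$ and $\varepsilon>0$. We show that $\delta x$ is $\varepsilon$-supported.

By Lemma II.1 and compactness of the interface box, there are a realization $\tilde z$ and sequences $h_k\downarrow0$ and $w_k$ such that
$$A_v(\tilde z+h_kw_k)\in\hat{\mathbf d}_v\ \text{ for all }v,\qquad h_kw_k\to0,$$
and the external part of $w_k$ tends to $\delta x$. Write $T_v=T_{\hat{\mathbf d}_v}(A_v\tilde z)$. After passing to a subsequence, each coordinate of $w_k$ converges or diverges to $\pm\infty$. Call a wire $e$ *fast* if $w_{k,e}$ diverges, and let $s_e\in\{\pm1\}$ be the sign of its limit.

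*Step 1: orientation.* Form a directed graph on the active blocks and the fast wires. Draw $v\to e$ if moving $e$ in the direction $s_e$ tightens a port of $v$. Draw $e\to v$ if it relaxes a port of $v$. Every simple directed cycle is a circuit. Therefore each strongly connected component is a single node or lies in one cluster.

We treat the components one at a time, each after all components to which it points. Along the way we assign the coordinates of a vector $\delta z$. The convergent coordinates receive their limits at the start, and each fast wire is assigned when its component is treated.

We also keep a nondecreasing threshold $N$, initially $0$. A *completion* is a vector $w$ that agrees with all assignments made so far and satisfies $s_ew_e\ge N$ on every unassigned wire. Some blocks will be *marked* for treatment in Step 4. We maintain the invariant
$$\operatorname{dist}(A_vw,T_v)\le\varepsilon\quad\text{for every completion }w\text{ and every treated, unmarked block }v.\tag{4}$$

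Let $S$ be the next component and $v$ a block of $S$. A fast wire outside $S$ that is read by $v$ either only tightens $v$ and is already assigned, or only relaxes $v$ and is still unassigned. Let $\hat w_k$ be $w_k$ with the assigned fast coordinates replaced by their assigned values. This replaces divergent tightenings of $v$ by fixed values. Hence, for large $k$,
$$A_v(\tilde z+h_k\hat w_k)\in\hat{\mathbf d}_v\quad\text{for all blocks }v\in S.\tag{5}$$

*Step 2: $S$ is a single node or lies in a cluster of type (a).* For each block $v\in S$, the sequence $(h_k,A_v\hat w_k)$ is admissible by (5). If $S=\{v\}$, its tightenings are bounded. Relaxation-exactness or trade-exactness therefore gives $\operatorname{dist}(A_v\hat w_k,T_v)\to0$.

Fix $k$ so large that these distances are at most $\varepsilon/2$, the convergent coordinates are within $\varepsilon/2$ of their limits, and $s_ew_{k,e}\ge N$ for all wires $e\in S$. Assign $\delta z_e=w_{k,e}$ to these wires, and raise $N$ to at least $\|w_k\|$.

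Every new completion is an old one, so (4) persists for earlier blocks. For $v\in S$ and a new completion $w$, the vector $A_vw-A_v\hat w_k$ is within $\varepsilon/2$ of $K$. Since $T_v+K=T_v$, (4) holds for $v$.

*Step 3: $S$ has several nodes and lies in a cluster of type (b).* Each wire of $S$ has an incoming and an outgoing arc within $S$. It is therefore read by no active block outside $S$, and we may assign it any value without affecting (4) for earlier blocks.

Let $g_v$ define block $v\in S$, and put $\ell_v(w)=\nabla g_v(A_v\tilde z)\cdot A_vw$. Then $A_vw\in T_v$ means $\ell_v(w)\le0$. Relaxing a port of $v$ does not increase $\ell_v$, and relaxing a wired port decreases it at a positive rate. We use the following fact.

(∗) For any block $v_0\in S$ and any numbers $c_v$, there is a vector $p$ supported on the wires of $S$ with $\ell_v(p)=c_v$ for all blocks $v\in S\setminus\{v_0\}$.

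To see this, take a spanning tree, rooted at $v_0$, of the connected multigraph formed by the blocks and wires of $S$. Working from the leaves, solve the equation of each block for the wire to its parent. That wire has a nonzero coefficient.

Let $\bar w$ agree with the assignments and vanish elsewhere. If some block of $S$ is relaxed by a fast wire outside $S$, take it as $v_0$. Otherwise take any block. By (∗), choose $p$ with $\ell_v(\bar w+p)=0$ for $v\ne v_0$.

If $v_0$ is relaxed by an outside fast wire, assign $\delta z_e=p_e$ on $S$ and raise $N$ until $\ell_{v_0}\le0$ on all completions. If $\ell_{v_0}(\bar w+p)\le0$, the same assignment works without raising $N$. In both cases (4) holds on $S$.

In the remaining case, no outside fast wire relaxes a block of $S$, and $\ell_{v_0}(\bar w+p)>0$. Here we change the realization, using the backward shift that underlies the lower bounds in [8], [9]. By (∗), a small perturbation of $p$ achieves
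$$\ell_v(\bar w+p)>0\quad\text{for all blocks }v\in S.$$
Let $p_k$ be the part of $w_k$ on the wires of $S$. The blocks of $S$ read no other unassigned wire, so $A_v(\hat w_k-p_k)\to A_v\bar w$. Since $g_v$ is $C^1$, (5) gives, for large $k$,
$$g_v\bigl(A_v(\tilde z+h_k(p_k-p))\bigr)=g_v\bigl(A_v(\tilde z+h_k\hat w_k)\bigr)-h_k\ell_v(\bar w+p)+o(h_k)<0.$$
Thus the displacement $h_k(p_k-p)$, which is supported on the wires of $S$ and tends to zero, makes every block of $S$ feasible and inactive. Mark these blocks and assign $\delta z_e=0$ on $S$.

*Step 4: conclusion.* At the end, $\delta z$ has external part $\delta x$ and satisfies (4). Add to $\tilde z$ one displacement for each marked component, small enough that inactive blocks remain feasible and inactive. The displacements have disjoint supports, and each is read by no active block outside its own component.

By Lemma II.1, the result is a realization of $\tilde x$. At this realization, each unmarked active block keeps its cone $T_v$, and the cone of every other block is the whole space. Hence $\delta x$ is $\varepsilon$-supported. ∎

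## V. Verification on individual blocks

### A. Exactness

**Proposition V.1 (Tests for exactness).** *Let $y\in\mathbf d$ and let $W$ be a set of ports.*

- *(i) If $\hat{\mathbf d}\subseteq y+\mathbf d^T_y$ near $y$, in particular if $\mathbf d$ is convex, then $\mathbf d$ is trade-exact.*

*Now suppose that $\hat{\mathbf d}$ is given near $y$ by finitely many active $C^1$ inequalities $g_i\le0$ satisfying (2).*

- *(ii) If each $g_i$ is jointly convex in the ports of $W$ when the other coordinates are fixed, then $\mathbf d$ is trade-exact.*
- *(iii) If each $g_i$ has a nonzero partial derivative at $y$ in every port of $W$ on which it depends, then $\mathbf d$ is relaxation-exact. In particular, smooth blocks are relaxation-exact.*

*Proof.* In (i), an admissible $w_k$ lies in the cone $\mathbf d^T_y$ for large $k$. For (ii) and (iii), Hoffman's bound reduces the claim to $\limsup_k\nabla g_i(y)\cdot w_k\le0$.

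For (ii), which is the mechanism behind the convex formula of [10], split $w_k=w_k'+w_k''$ into its parts on and off $W$. Since $w_k''$ is bounded,
$$0\ge g_i(y+h_kw_k)=g_i(y+h_kw_k')+h_k\nabla g_i(y)\cdot w_k''+o(h_k)\ge h_k\nabla g_i(y)\cdot w_k+o(h_k).$$

For (iii), it suffices to consider subsequences along which each coordinate converges or diverges in the relaxing direction. Since $K\subseteq\mathbf d^T_y$, derivatives of $g_i$ in relaxing directions are nonpositive. If $g_i$ depends on a divergent coordinate, then $\nabla g_i(y)\cdot w_k\to-\infty$. Otherwise a first-order expansion gives $\nabla g_i(y)\cdot w_k\le o(1)$. ∎

### B. Qualification

Fix a realization and a total order on its active blocks. A port of $v$ is *free* if it is external, or if every port of the opposite kind on its wire belongs to an inactive block or to a later block. For each active block choose a set $O_v$ of free ports, and let $\mathbf 1_v\in K$ relax each of them by one unit.

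**Proposition V.2 (Ordering test).**

- *(i) If each $\mathbf 1_v$ is hypertangent to $\hat{\mathbf d}_v$, then the vector $u$ of Assumption IV.1 exists at this realization. This holds if each query with outputs $O_v$ has the Aubin property.*
- *(ii) If every realization admits an order and sets $O_v$ for which these queries are semidifferentiable, then $C^-_{\mathcal G}(\tilde x)\subseteq T_{\mathcal G}(\tilde x)$.*

*Proof.* Let $b_v$ move each coordinate read by $O_v$ one unit in the direction that relaxes $v$. Freeness gives $A_vb_v\in\mathbf 1_v+K$, and $A_{v'}b_v\in K$ for every earlier block $v'$.

For (i), start from $u=0$ and, in order, add a multiple of $b_v$ large enough to make $A_vu$ hypertangent. This is possible because hypertangents form an open cone. Later additions change $A_vu$ only by elements of $K$. Under the Aubin property with constant $L$, an input change of size $t\eta$ is compensated by an output change of size at most $Lt\eta$. So (1) holds for $\mathbf 1_v$ when $\eta$ is small and $(L+1)\eta\le1$.

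For (ii), let $A_vw$ be tangent for all $v$ at a realization $\tilde z$. Take $h_k\downarrow0$ and start from $w_k=w$. In order, semidifferentiability gives $\epsilon_k\to0$, $\epsilon_k\geq 0$, such that replacing $w_k$ by $w_k+\epsilon_kb_v$ makes block $v$ feasible at $\tilde z+h_kw_k$. Earlier blocks are only relaxed, and inactive blocks are feasible for large $k$. Since $w_k\to w$, Lemma II.1 and closedness of $T_{\mathcal G}(\tilde x)$ finish the proof. ∎

Outputs may be functionalities, so the order need not follow the direction of the wires. This is how the test handles feedback.

**Corollary V.3 (Three classes of systems).** *Commutation holds at $\tilde x$ in each of the following cases.*

- *(i) All blocks are convex, and each configuration realizing $\tilde x$ has a point $z^\circ$ with $A_vz^\circ\in\operatorname{int}\hat{\mathbf d}_v$ for all $v$.*
- *(ii) There are no intersections, and each configuration is connected and has an external port. At every realization, each active block is smooth for the set of all its ports.*
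- *(iii) There are no circuits. At every realization, each active $\hat{\mathbf d}_v$ is locally given by finitely many active $C^1$ inequalities, each with a nonzero partial derivative in some resource and in every wired port on which it depends.*

*Proof.* Proposition V.1 gives Assumption IV.2, once (2) is known in case (iii). It remains to check Assumption IV.1.

In (i), take $u=z^\circ-\tilde z$. Then (1) follows from $y'+tu'=(1-t)y'+t(y'+u')$, because $y'+u'$ is near $A_vz^\circ$.

In (ii), root the diagram at a block with an external port and order the blocks by decreasing distance from it. Let $O_v$ consist of a port leading toward the root, or of the external port at the root.

In (iii), the absence of circuits gives an order in which all resource ports are free. Let $O_v$ consist of these ports.

In both (ii) and (iii), $\mathbf 1_v$ is a strict direction. This gives (2) and derivability, and Proposition V.2(i) applies. ∎

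**Remark V.4 (The theorem of [1]).** For a single parallel composition, intersection, or union there are no wires. Thus $C^-=C^+$ and Assumption IV.2 is automatic, so these three items follow from Theorem IV.3(ii) and Proposition V.2(ii).

For a single series composition, $C=C^-$, and Proposition V.2(ii) gives the inclusion proved in [1]. Semidifferentiability also places the inputs in the interiors of the query domains. For convex blocks, the Robinson–Ursescu theorem [4, Ch. 9] then gives the Aubin property, and Theorem IV.3 gives equality. The feedback item is a case of Corollary V.3(i).

Semidifferentiability cannot replace Assumption IV.1 in nested expressions. The next example adapts the nonassociativity example of [1].

**Example V.5.** With all intervals equal to $[-1,1]$, connect in series
$$\mathbf d_0:\ f\ge0,\qquad\mathbf d_1:\ q_1\ge0,\ \ q_2\ge f-\sqrt{f_-q_1},\qquad\mathbf d_2:\ r_1\ge(q_1)_+^2,\ \ r_2\ge q_2.$$
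The origin has only the zero realization. There, all blocks are trade-exact by Proposition V.1(i), and their resource queries are semidifferentiable. The model of $\mathbf d_2\circ\mathbf d_1$ contains $(\delta f,\delta r_1,\delta r_2)=(-1/k,0,-1)$, using $\delta q_1=k$, and hence its limit. So the model of $(\mathbf d_2\circ\mathbf d_1)\circ\mathbf d_0$ allows $\delta r_2=-1$, although the system forces $r_2\ge0$.

## VI. Sharpness of the cluster condition

### A. Conditions on the blocks

Fix a DP $\mathbf d$ and a set $W$ of its ports. A *test system* is an expression in which $\mathbf d$ occurs once, its wired ports lie in $W$, and all other blocks are convex. If (3) fails, then commutation fails in every order of composition, by Lemma II.2. Under Assumption IV.1, (3) is equivalent to commutation.

**Theorem VI.1 (Necessity of exactness).**

- *(i) The block $\mathbf d$ is relaxation-exact for $W$ at all its points if and only if (3) holds at every operating point of every test system without circuits.*
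- *(ii) Suppose that all TDPs of $\mathbf d$ are convex polyhedra. Then $\mathbf d$ is trade-exact for $W$ at all its points if and only if (3) holds at every operating point of every test system.*

*Proof.* Exactness implies (3) by Theorem IV.3(ii) and Proposition V.1(i). Conversely, suppose that the property fails at $y$. Translate $y$ to $0$ and reverse the signs of the functionalities, so that relaxing $\mathbf d$ means increasing a port. Write $T=\mathbf d^T_0$.

Take a violating sequence with $\operatorname{dist}(w_k,T)\ge c>0$. We may assume $h_kw_k\in\mathbf d$. Indeed, projecting $h_kw_k$ onto the box gives a point of $\mathbf d$ (see the Appendix) and only moves positive port coordinates toward zero. This cannot decrease the distance to the upper set $T$.

Pass to a subsequence along which $a_k=h_k\|w_k\|$ decreases to zero, and define
$$\gamma(t)=\sum_{j\ge1}2^{-j}h_j\,(t-a_{j+1})_+.$$
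This function is convex, Lipschitz, and nondecreasing, and it vanishes exactly for $t\le0$. Moreover, $\gamma(a_k)\le h_ka_k=o(h_k)$.

In both parts we split $w_k=(\xi_k,p_k)$ and wire the ports in the second group, whose values we denote by $q$. If $(0,q)\in\hat{\mathbf d}$ and $q\le0$, then
$$T_{\hat{\mathbf d}}(0,q)\subseteq T\qquad\text{and}\qquad(0,q)\in T.\tag{6}$$
The first statement follows by adding $(0,-q)\in K$. The second holds because the segment from $(0,q)$ to $0$ lies in $\hat{\mathbf d}$.

(i) Along a subsequence, choose the splitting so that $\xi_k\to\xi$ and all coordinates of $p_k$ tend to $+\infty$. Let $P$ be the closure of the projection of $T$ onto the first group. If $(\xi',p')\in T$, then $(\xi',p_k)\in T$ for large $k$, so $\|\xi-\xi'\|\ge c$. Hence $\xi\notin P$.

Wire each port $i$ of the second group to its own convex block $r_i\ge\gamma(q_i)$, where $r_i\in[-1,1]$ is an external resource. This system has no circuits, and $(\xi,0)\in T_{\mathcal G}(0)$. Every realization of $0$ has $q\le0$. By (6), the first component of every element of $C^+_{\mathcal G}(0)$ lies in $P$. So (3) fails.

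(ii) Let the second group be $W$, with $\xi_k\to\xi$ along a subsequence. By Hoffman's bound and a further extraction, there are $n=(n_1,n_2)$ and $c'>0$ with $n\cdot t\ge0$ for all $t\in T$ and $n\cdot w_k\le-c'$. Since $K\subseteq T$, we have $n_2\ge0$. Wire $W$ to the convex block
$$r_1\ge n_2\cdot q,\qquad r_2\ge\sum_i\gamma(q_i),$$
with external resources $r_1,r_2\in[-1,1]$. The wire values $q=h_kp_k$ show that $(\xi,\,-c'-n_1\cdot\xi,\,0)\in T_{\mathcal G}(0)$.

Every realization of $0$ has $q\le0$ and $n_2\cdot q\le0$. By (6), $n_2\cdot q=0$, so the first constraint is active. Using (6) again, every $(\delta\xi,\delta r_1,\delta r_2)\in C^+_{\mathcal G}(0)$ satisfies $n_1\cdot\delta\xi+\delta r_1\ge0$. So (3) fails. ∎

These failures need not come from a lack of qualification. Suppose that $y$ is interior to its box, and that $\hat{\mathbf d}$ is derivable and has a hypertangent at every point. Then both test systems satisfy Assumption IV.1, because the external resources of the partners absorb any wire variation.

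### B. Conditions on the wiring

A *labeled diagram* is a finite directed multigraph, with loops allowed, whose nodes are labeled *convex*, *smooth*, or *general*. Each edge is a wire from a resource to a functionality. Its clusters are formed from all its circuits.

An *instance* assigns to each node a block, with any external ports and parameters, and fixes an operating point satisfying Assumption IV.1. At every realization, each active block must be convex, smooth, or relaxation-exact, according to its label.

**Theorem VI.2 (Classification of diagrams).** *Commutation holds in every instance of a labeled diagram if and only if each cluster is labeled entirely convex or entirely smooth. Otherwise there are two semialgebraic instances with the same unique, interior realization and the same local TDPs there, but different system TDPs.*

*Proof.* Sufficiency follows from Theorem IV.3 and Proposition V.1. For necessity, we embed in the diagram the classical obstruction of tangent constraints with opposite curvature; compare [8].

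If a cluster has a general node $a$, set $b=a$ and choose a wire $e$ at $a$ that lies on a circuit. Otherwise some cluster contains both other labels. Being connected, it has a wire $e$ on a circuit that joins a convex node $a$ to a smooth node $b$. Let $m$ be the length of the circuit.

Give each node an external resource $r_v\in[-1,1]$, and give $a$ a parameter $\theta\in[-1,1]$. Let $F_v$ and $R_v$ be the sets of wires that $v$ reads as functionalities and as resources. For $\lambda\in\{0,1\}$, define block $v$ by
$$r_v\ge\sum_{j\in F_v}q_j-\sum_{j\in R_v}(q_j-q_j^2)+(m+1)\Bigl([v=a]\,(q_e^2-\theta)_+-\lambda\,[v=b]\,q_e^2\Bigr).\tag{7}$$
If $e$ is a loop, the last term uses its functionality port.

On a small wire box centered at zero, these are DPs. Each is described by one or two polynomial inequalities with nonzero partial derivatives in all ports. All blocks except possibly $b$ are convex. At the origin, all except $a$ are smooth, and all are relaxation-exact. Increasing every $r_v$ is a strict direction.

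Sum (7) over $v$; the linear terms cancel. At $(\theta,r)=0$ this gives $\sum_jq_j^2\le0$, so $q=0$ is the only realization. Both values of $\lambda$ therefore give instances, and by (2) their local TDPs agree.

For $\lambda=0$, every feasible point satisfies $\sum_vr_v\ge0$. For $\lambda=1$, send a flow of size $t$ around the circuit. That is, set $q_j=\pm t$ on its wires according to their directions, and $q_j=0$ elsewhere. The linear terms then vanish at each node. With $\theta=t^2$, equality in (7) gives $r=t^2\bar r$ for a fixed vector $\bar r$ with
$$\sum_v\bar r_v=m-(m+1)=-1.$$
Thus $(1,\bar r)$ lies in the system TDP for $\lambda=1$ but not for $\lambda=0$. The composed models of the two instances coincide by Theorem IV.3(i), so commutation cannot hold for both. ∎

## VII. Examples

### A. Rover: a blockwise check of a feedback loop

The rover of [1, Sec. VII] consists of a mass adder, a chassis, and a battery:
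$$\ell\ge m_{\rm pay}+m_b;\qquad p\ge p_0+\kappa(\ell+m_s)v,\ \ m_{\rm tot}\ge\ell+m_s;\qquad p\le\alpha m_b+\beta c+\gamma m_bc.$$
The coefficients are positive, the variables are nonnegative, and the wires are $\ell$, $p$, and $m_b$. Consider an operating point whose realizations are interior to the boxes.

Order the blocks as listed, with outputs $\{\ell\}$, $\{p,m_{\rm tot}\}$, and $\{c\}$. These ports are free, and relaxing them is a strict direction for each block. Each constraint is affine in the wired ports, so all blocks are trade-exact. Commutation follows without solving the loop or constructing the Lipschitz selection used in [1].

### B. A degenerate nonconvex chain

With all intervals equal to $[-1/8,1/8]$, connect in series
$$q_1+q_2\ge f-q_1^2;\qquad q_3\ge q_1+q_2+q_1^2+(q_1^2-\theta_1)^2;\qquad r\ge\max\{q_3+\theta_2,\ q_3-q_3^2-\theta_2\}.$$
The origin has the unique realization $q=0$. The first two blocks form a smooth cluster. The third is relaxation-exact and lies on no circuit. The ordering test applies with the resources as outputs, so Theorem IV.3 gives the system TDP
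$$\delta r\ge\delta f+|\delta\theta_2|.$$

The standard criteria do not apply to minimizing $r$ over $(q,r)$. The problem is nonconvex. The last two constraint gradients coincide at the origin but are independent when $q_3\ne0$, so the multipliers are not unique and constant rank fails. Inner calmness fails as well: at $(f,\theta_1,\theta_2,r)=(0,h,0,0)$, every realization has $|q_1|=\sqrt h$.

## VIII. Conclusion

Under a constraint qualification, composed TDPs give the exact sensitivity of a co-design problem when its active blocks are relaxation-exact and each cluster is trade-exact, or smooth with two-ended wires. With the ordering test, all hypotheses can be checked on individual blocks and on the diagram. This answers the question raised in [1].

The converses are worst-case statements, so a particular system may commute without satisfying our conditions. We have proved the necessity of trade-exactness only for blocks with polyhedral TDPs. The nonpolyhedral case remains open.

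## Appendix: Auxiliary results on expressions

*Proof of Lemma II.1.* Let $\Pi$ denote the coordinatewise projection onto the relevant box. If $y\in y'+K$ with $y'\in\mathbf d$, then each coordinate of $\Pi y$ lies between those of $y'$ and $y$. Hence
$$y\in\hat{\mathbf d}\iff\Pi y\in\mathbf d\ \text{ and }\ y-\Pi y\in K.$$

Suppose that $A_v(x,q)\in\hat{\mathbf d}_v$ for all $v$. Each wire is at least its lower bound because a resource port reads it. It is at most its upper bound because a functionality port reads it. Therefore $A_v(\Pi x,q)=\Pi A_v(x,q)\in\mathbf d_v$, and $(\Pi x,q)$ is a realization of $\Pi x$. Each external coordinate is read by some block in the same role, so $x-\Pi x\in K$. Thus $x\in\hat{\mathbf d}_{\mathcal G}$.

Conversely, adding an element of $K$ to the external part of a realization only relaxes its blocks. ∎

*Proof of Lemma II.2.* Omitting all closures from the recursive definition of $C_{\mathcal G}$ gives exactly the $0$-supported vectors. Since $C_{\mathcal G}(\tilde x)$ is closed, it contains $C^-_{\mathcal G}(\tilde x)$.

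For the second inclusion, use induction on the expression; it is an equality at a block. Applying any operation, before closure, to the sets $C^+$ of its arguments gives a subset of $C^+_{\mathcal G}(\tilde x)$. Indeed, distinct arguments have disjoint sets of wires. For each $\varepsilon$, their realizations and wire variations can therefore be concatenated, together with the interface value and its variation. Finally, $C^+_{\mathcal G}(\tilde x)$ is closed, because a vector within $\varepsilon$ of an $\varepsilon$-supported vector is $2\varepsilon$-supported. ∎
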